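# A Short Proof of the Minimax Rate for Estimating Stability Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a system is the least Kullback–Leibler perturbation of its environment that raises its expected cost to a given threshold. Namkoong, Ma, and Glynn found the minimax rate for estimating stability under Gamma-like tails, up to logarithmic factors. We give a short, elementary proof of their theorem. The upper bound integrates a derivative and needs no chaining. The main lower bound adds one atom to a Gamma distribution. The same argument determines the logarithmic factor and covers every shape parameter in $(0,1)$.

## 1 Introduction

A system tuned in one environment is usually operated in another, and one would like to know how large a change it can absorb. Let $R\sim P$ be its cost, and let $y\ge \mathbb E_P[R]$ be a level of expected cost regarded as unacceptable. The *stability* of the system is

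$$I(P)=\inf_Q\{D_{\rm kl}(Q\|P):\ \mathbb E_Q[R]\ge y\}.\tag{1}$$

Namkoong, Ma, and Glynn [10] studied the estimation of $I(P)$ from i.i.d. costs $R_1,\dots,R_n$. They considered a class $\mathcal P$ of distributions with Gamma-like tails, indexed by a rate $\sigma>1/y$ and a shape $\alpha\in(0,1)$; see Definition 1. Put

$$r=\frac{\alpha}{\sigma y},\qquad \mathfrak M_n=\inf_T\sup_{P\in\mathcal P}\mathbb E_P|T-I(P)|,$$

where $T$ ranges over measurable functions of the sample. Their main theorem says that $\mathfrak M_n$ equals $n^{-\min\{1/2,\,r\}}$ up to constants and powers of $\log n$. They also give corresponding bounds on the probability of error.

**Main contributions.** We prove this theorem, in expectation and in probability, in the sharper form

$$\mathfrak M_n\asymp\rho_n:=\begin{cases}n^{-1/2},& r>1/2,\\ n^{-r}(\log n)^{1-r},& r\le 1/2,\end{cases}\qquad n\ge2.\tag{2}$$

Here $\asymp$ hides only constants depending on $\alpha$ and $\sigma y$. The lower bounds of [10] assume $\alpha>1/2$, and for $r\le1/2$ that paper places the logarithmic factor between $(\log n)^{\alpha-2}$ and $(\log n)^{3-2r}$.

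Each of the three parts of the proof becomes simpler.

- **Upper bound.** The proof in [10] controls the empirical moment generating function through Orlicz norms, covering numbers, and chaining. We write its error as the integral of its derivative. Only a moment bound for a single sample mean is then needed.
- **Lower bound for $r\le1/2$.** The proof in [10] splices two densities. It needs expansions of incomplete Gamma integrals, an inequality for ratios of integrals, and a divergence estimate. We add an atom of mass about $1/n$ to $\mathsf{Gamma}(\alpha,\sigma)$. Closeness in total variation and the constraint on the optimal tilt are then immediate, and both moment generating functions are explicit.
- **Lower bound for $r>1/2$.** Two Gamma distributions replace a second spliced construction.

Two qualifications concern the finite sample upper bounds as printed in [10]. The plug-in estimator must be restricted to a bounded range of tilts (Section 2). Also, a universal constant is possible only when $n$ is large relative to $\sigma y$ (Appendix C). The proofs in [10] need both conditions, and neither affects (2).

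**Related work.** Sensitivity measures based on (1) appear in Lemaître et al. [9] and Bachoc et al. [1]. Variants are developed by Gupta and Rothenhäusler [7] and Blanchet et al. [3]. For a fixed distribution, Feuerverger [6] and Rohwer et al. [11] describe how empirical generating functions behave once $e^{\lambda R}$ has infinite variance. The only earlier proof of the minimax rate that we know is that of [10], whose hard instances build on Hall et al. [8].

From [10] we keep the reduction to the moment generating function, the choice of moment exponent, the absorption of a factor $R$ into an exponential, and the use of Le Cam's method [13]. Bounding a supremum by the integral of a derivative is a standard device. The moment inequality is that of von Bahr and Esseen [12], up to its constant. Rare distant atoms are a classical obstruction to estimating a mean; see Bahadur and Savage [2] and Devroye et al. [4, Theorem 3.1]. Our contribution is to show that these tools suffice for (2).

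## 2 Stability

Throughout, $R\ge0$ and $\mathbb E_P[R]\le y$. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and

$$M_P(\lambda)=\mathbb E_P[e^{\lambda R}],\qquad g_P(\lambda)=\lambda y-\log M_P(\lambda).$$

The function $g_P$ is concave, with $g_P'(0)\ge0$.

**Dual reformulation.** We need only the easy case of the Donsker–Varadhan formula [5].

**Lemma 1.** *Suppose $g_P$ is maximized at $\lambda^\star=\lambda^\star(P)\ge0$ and $M_P$ is finite near $\lambda^\star$. Then $I(P)=g_P(\lambda^\star)$.*

*Proof.* Since $g_P'(\lambda^\star)=0$, the tilted law $dQ^\star\propto e^{\lambda^\star R}dP$ has mean $y$. Every $Q\ll P$ with mean at least $y$ satisfies

$$D_{\rm kl}(Q\|P)=D_{\rm kl}(Q\|Q^\star)+\mathbb E_Q[\lambda^\star R]-\log M_P(\lambda^\star)\ge g_P(\lambda^\star),$$

with equality at $Q^\star$. ∎

**Example 1 (Gamma distribution).** For $P=\mathsf{Gamma}(a,\sigma)$ with shape $a\le\sigma y$ and rate $\sigma$,

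$$M_P(\lambda)=(1-\lambda/\sigma)^{-a},\qquad\lambda^\star=\sigma-a/y,\qquad I(P)=\sigma y-a-a\log(\sigma y/a).$$

**Statistical estimation.** Given a bound $\bar\lambda\ge\lambda^\star(P)$, we use the dual plug-in estimator

$$\widehat I_n=\max_{0\le\lambda\le\bar\lambda}\{\lambda y-\log M_n(\lambda)\},\qquad M_n(\lambda)=\frac1n\sum_{i=1}^ne^{\lambda R_i}.\tag{3}$$

In [10] the estimator is defined by a supremum over all real $\lambda$; call that version $\widetilde I_n$. It equals $+\infty$ whenever every $R_i$ is below $y$, which has positive probability if $\mathbb E_P[R]<y$. It therefore has infinite risk and admits no finite error bound at sufficiently high confidence. The proof in [10] compares the two objectives only on $[0,\bar\lambda]$, so it too is an analysis of (3). Proposition 1 shows that $\widetilde I_n$ still attains the optimal rate at each fixed confidence level.

## 3 Convergence results

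We start with a bound for a single distribution. The proofs for this section are in Appendix A.

**Theorem 1.** *Let $\bar\lambda>0$ and $1<p\le2$. If $\lambda^\star(P)\le\bar\lambda$ and $\|Re^{\bar\lambda R}\|_p<\infty$, then*

$$\|\widehat I_n-I(P)\|_p\ \le\ 2n^{1/p-1}\int_0^{\bar\lambda}\|Re^{tR}\|_p\,dt\ \le\ 2\bar\lambda\,\|Re^{\bar\lambda R}\|_p\,n^{1/p-1}.$$

We apply it to the class introduced in [10].

**Definition 1.** Let $\sigma y>1$, $\alpha\in(0,1)$, and $\bar\lambda=\sigma-\alpha/y=\sigma(1-r)$. A distribution $P$ belongs to $\mathcal P=\mathcal P_{\sigma,y,\alpha}$ if

1. $R\ge0$ and $M_P(\sigma)=\infty$;
2. $M_P(\lambda)\le\sigma/(\sigma-\lambda)$ for $0\le\lambda<\sigma$, and $\mathbb E_P[R]\le1/\sigma$;
3. $\lambda^\star(P)\le\bar\lambda$.

The bound on the mean follows from the bound on $M_P$ by differentiating at zero. Under Conditions 1 and 2, $g_P$ is strictly concave. Condition 3 is then equivalent to $g_P'(\bar\lambda)\le0$, that is, to

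$$\mathbb E_P\big[(R-y)e^{\bar\lambda R}\big]\ge0.\tag{4}$$

By Example 1, $\mathsf{Gamma}(a,\sigma)\in\mathcal P$ for $\alpha\le a\le1$.

**Theorem 2.** *Let $P\in\mathcal P$.*

*(a) If $r\le1/2$ and $\log n>1/r$, then, with $1/p=1-r+1/\log n$,*

$$\|\widehat I_n-I(P)\|_p\le24\,n^{-r}(\log n)^{1-r}.$$

*(b) If $r>1/2$, then for every $n$, with $p=2$,*

$$\|\widehat I_n-I(P)\|_p\le6\big((2r-1)^{-1/2}-1\big)\,n^{-1/2}.$$

If $B$ denotes any of the bounds in Theorems 1 and 2, then Jensen's and Markov's inequalities give

$$\mathbb E_P|\widehat I_n-I(P)|\le B,\qquad\mathbb P\big(|\widehat I_n-I(P)|\ge\delta^{-1/p}B\big)\le\delta\quad(0<\delta<1).\tag{5}$$

## 4 Fundamental hardness

The next two theorems, proved in Appendix B, match these rates. The first treats the large deviations regime $r\le1/2$.

**Theorem 3.** *Let $r\le1/2$ and $\delta\in(0,1/2)$. For any $N\ge n/(1-2\delta)$ with $\log N\ge\max\{6,\ \sigma y,\ 1/(1-\alpha)\}$,*

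$$\inf_T\sup_{P\in\mathcal P}\mathbb P\Big(|T-I(P)|\ge\frac{\alpha r}{8}\big((1-\alpha)\log N\big)^{1-r}N^{-r}\Big)\ge\delta.$$

To see the idea, take $\sigma=1$ and start from $\mathsf{Gamma}(\alpha,1)$. Inequality (4) is linear in $P$, so it survives the addition of an atom at any $x\ge y$. Condition 2 leaves room for a mass $\varepsilon$ of order $xe^{-x}$. If $\varepsilon$ is a small multiple of $1/n$, the sample usually misses the atom. Yet the atom raises $M_P(\bar\lambda)$ by about $\varepsilon e^{(1-r)x}$, which is of order $n^{-r}(\log n)^{1-r}$.

The second theorem covers the moderate deviations regime, since $r>1/2$ forces $\alpha>1/2$.

**Theorem 4.** *Let $\alpha\ge1/2$, $\delta\in(0,1/2)$, and $\sqrt n\ge(1-2\delta)/(1-\alpha)$. Then*

$$\inf_T\sup_{P\in\mathcal P}\mathbb P\Big(|T-I(P)|\ge\frac{2(1-2\delta)\log(\sigma y)}{5\sqrt n}\Big)\ge\delta.$$

Taking $\delta=1/4$ and $N=2n$ in these theorems gives the lower bound in (2) for large $n$. Theorem 2 and (5) give the upper bound. Since $\mathfrak M_n$ is nonincreasing and at most $\bar\lambda y\le\sigma y$, the remaining values of $n$ affect only the constants. This establishes (2).

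## 5 Discussion

The proof shows that estimating stability over $\mathcal P$ behaves like estimating the mean of the heavy-tailed variable $e^{\bar\lambda R}$. This variable has moments of every order below $1/(1-r)$, which explains both the exponent $r$ and the transition at $r=1/2$. Condition 2 limits how fast those moments can diverge, and this determines the logarithm. Our bounds match in $n$ for each fixed confidence level. We make no claim that their dependence on $\delta$ is optimal.

## Appendix A. Proof of convergence results

Replacing $(R,y,\bar\lambda)$ by $(\sigma R,\sigma y,\bar\lambda/\sigma)$ leaves $I$, both estimators, and $r$ unchanged. In all arguments about $\mathcal P$ we therefore take

$$\sigma=1,\qquad y>1,\qquad r=\alpha/y,\qquad\bar\lambda=1-r.$$

### A.1 Proof of Theorem 1

Both $I(P)$ and $\widehat I_n$ are maxima over $[0,\bar\lambda]$. On that interval $M_P$ and $M_n$ are at least $1$, and they agree at zero. The logarithm is $1$-Lipschitz on $[1,\infty)$, so

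$$|\widehat I_n-I(P)|\le\max_{0\le\lambda\le\bar\lambda}|M_n(\lambda)-M_P(\lambda)|\le\int_0^{\bar\lambda}|M_n'(t)-M_P'(t)|\,dt.\tag{6}$$

For i.i.d. copies $X_i$ of a variable $X\in L^p$ and independent uniform signs $\xi_i$,

$$\Big\|\sum_{i=1}^n(X_i-\mathbb EX)\Big\|_p\le2\Big\|\sum_{i=1}^n\xi_iX_i\Big\|_p\le2\Big\|\Big(\sum_{i=1}^nX_i^2\Big)^{1/2}\Big\|_p\le2n^{1/p}\|X\|_p.\tag{7}$$

The three steps use symmetrization, Jensen's inequality given the $X_i$, and subadditivity of $u\mapsto u^{p/2}$.

Take $L^p$ norms in (6) and move the norm inside the integral by Minkowski's inequality. Applying (7) with $X=Re^{tR}$ gives the first bound. The second holds because $\|Re^{tR}\|_p$ is nondecreasing in $t$. ∎

### A.2 Proof of Theorem 2

In both cases $1<p\le2$ and $p\bar\lambda<1$. For $0\le t\le\bar\lambda$, put $h=(1-pt)/(2p)$. The inequality $R\le e^{hR}/(eh)$ and Condition 2 give

$$\|Re^{tR}\|_p\le\frac{M_P\big(p(t+h)\big)^{1/p}}{eh}\le\frac pe\Big(\frac2{1-pt}\Big)^{1+1/p}\le3(1-pt)^{-1-1/p}.\tag{8}$$

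The right side is the derivative of $3(1-pt)^{-1/p}$. Theorem 1 therefore yields

$$\|\widehat I_n-I(P)\|_p\le6\,n^{1/p-1}\big((1-p\bar\lambda)^{-1/p}-1\big).$$

For $p=2$ this is (b). For (a), write $L=\log n$. Then $n^{1/p-1}=en^{-r}$ and $1-p\bar\lambda=p/L\ge1/L$. The bound is thus at most $6e\,L^{1/L}L^{1-r}n^{-r}$, and $6e\,L^{1/L}\le6e^{1+1/e}<24$. ∎

## Appendix B. Proof of fundamental hardness results

We use Le Cam's two-point argument [13]. Suppose $P_0,P_1\in\mathcal P$ satisfy

$$|I(P_0)-I(P_1)|\ge2\Delta,\qquad\|P_0^n-P_1^n\|_{\rm TV}\le1-2\delta.\tag{9}$$

For any $T$, the events $A_j=\{|T-I(P_j)|<\Delta\}$ are disjoint, so $P_0^n(A_0)+P_1^n(A_1)\le2-2\delta$. Hence, under one of the two laws, $T$ errs by at least $\Delta$ with probability at least $\delta$.

### B.1 Proof of Theorem 3

Let $\varepsilon=1/N$. Since $(1-\alpha)\log N\ge1$, there is an $x\ge\log N$ with $(1-\alpha)xe^{-x}=\varepsilon$. In particular, $x\ge\max\{6,y\}$. Define

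$$P_0=\mathsf{Gamma}(\alpha,1),\qquad P_1=(1-\varepsilon)P_0+\varepsilon\,\mathsf{Dirac}(x).$$

Then $\|P_0^n-P_1^n\|_{\rm TV}\le n\varepsilon\le1-2\delta$. We will use two consequences of $u^ke^{-u}\le(k/e)^k$:

$$u(1+u)e^{-u}\le1,\qquad u^2(1+u)e^{-u}\le2\qquad(u\ge0).\tag{10}$$

**Membership.** We know that $P_0\in\mathcal P$. The mixture $P_1$ inherits Condition 1, and it inherits (4) because $x\ge y$.

For Condition 2, fix $\lambda\in[0,1)$ and let $u=(1-\lambda)x$. The number $1-e^{-\lambda x}$ is at most both $1$ and $\lambda x$. It is therefore at most their weighted average $\lambda+(1-\lambda)\lambda x=\lambda(1+u)$. By (10),

$$\varepsilon(e^{\lambda x}-1)=\frac{1-\alpha}{1-\lambda}\,ue^{-u}(1-e^{-\lambda x})\le\frac{(1-\alpha)\lambda}{1-\lambda}.$$

Bernoulli's inequality gives $M_{P_0}(\lambda)=\big(1+\frac{\lambda}{1-\lambda}\big)^\alpha\le1+\frac{\alpha\lambda}{1-\lambda}$. Adding the two bounds,

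$$M_{P_1}(\lambda)\le M_{P_0}(\lambda)+\varepsilon(e^{\lambda x}-1)\le\frac1{1-\lambda}.$$

Thus $P_1\in\mathcal P$.

**Separation.** Write $g=g_{P_0}$ and $g_{P_1}=g-\ell$, where

$$g(\lambda)=\lambda y+\alpha\log(1-\lambda),\qquad\ell(\lambda)=\log\big(1-\varepsilon+\varepsilon e^{\lambda x}(1-\lambda)^\alpha\big).$$

On $[0,\bar\lambda]$ we have $\alpha/(1-\lambda)\le y\le x$, so both functions are nondecreasing. Also $\ell(0)=0$.

Let $t=\bar\lambda-1/x>0$. Then $g_{P_1}\le g(t)$ on $[0,t]$, and $g_{P_1}\le g(\bar\lambda)-\ell(t)$ on $[t,\bar\lambda]$. Since $I(P_0)=g(\bar\lambda)$,

$$I(P_0)-I(P_1)\ge\min\{g(\bar\lambda)-g(t),\ \ell(t)\}.\tag{11}$$

Put $s=rx$, so that $1-t=(s+1)/x$. By (10), the first term satisfies

$$g(\bar\lambda)-g(t)=\alpha\int_0^{1/s}\frac{v}{1+v}\,dv\ge\frac{\alpha}{2s(s+1)}\ge\frac\alpha4\,se^{-s}.$$

For the second term, $(1-t)^\alpha\ge1-t$ gives

$$\varepsilon e^{tx}(1-t)^\alpha\ge(1-\alpha)(s+1)e^{-s-1}.$$

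Moreover $\varepsilon\le(1-\alpha)e^{-s-1}$, because $s\le x/2$ and $x\le e^{x/2-1}$ for $x\ge6$. Using $\log(1+z)\ge z\log2$ on $[0,1]$ and $\log2>e/4$, we obtain

$$\ell(t)\ge\log\big(1+(1-\alpha)se^{-s-1}\big)\ge\frac{1-\alpha}4\,se^{-s}.$$

Substituting in (11),

$$I(P_0)-I(P_1)\ge\frac{\alpha(1-\alpha)}4\,rx\,e^{-rx}=\frac{\alpha r}4\big((1-\alpha)x\big)^{1-r}N^{-r}.$$

As $x\ge\log N$, the theorem follows from (9). ∎

### B.2 Proof of Theorem 4

Let $h=4(1-2\delta)/(5\sqrt n)$, so that $h\le1-\alpha\le1/2$. Both $P_0=\mathsf{Gamma}(1,1)$ and $P_1=\mathsf{Gamma}(1-h,1)$ lie in $\mathcal P$. By Example 1,

$$I(P_1)-I(P_0)=\int_{1-h}^1\log(y/a)\,da\ge h\log y.$$

The laws $\mathsf{Gamma}(a,1)$ form an exponential family in $a$ with log-partition function $\log\Gamma(a)$. For $a\ge1/2$ its second derivative is $\sum_{k\ge0}(a+k)^{-2}\le\pi^2/2$. Taylor's theorem therefore gives $D_{\rm kl}(P_0\|P_1)\le\pi^2h^2/4$. By Pinsker's inequality,

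$$\|P_0^n-P_1^n\|_{\rm TV}\le\sqrt{nD_{\rm kl}(P_0\|P_1)/2}\le\pi h\sqrt{n/8}\le1-2\delta.$$

So (9) holds with $\Delta=\frac12h\log y$. ∎

## Appendix C. Comparison with the earlier statements

The proof of (2) is complete. This appendix checks that the explicit bounds of [10] are also recovered. We keep $\sigma=1$, and $K$ denotes a universal constant.

### C.1 Upper bounds

We read these results for the estimator (3) and for $R\ge0$, as their proofs in [10] require.

**Theorem 1 of [10]** follows from our Theorem 1 and (5), with $K=2$.

**Theorem 2 of [10]** concerns $r\le1/2$ and has error radius

$$K(1-r)\,\delta^{-2(1-r)}\big(4(1-r)\log n\big)^{3-2r}n^{-r}.$$

For $\log n>1/r$ it follows from Theorem 2(a) and (5), since $1/p<1\le2(1-r)$.

It is stated there for all $n\ge8$, but its proof uses the same exponent $p$ and needs $p>1$, which means $\log n>1/r$. Some such restriction is necessary for every estimator. Indeed, fix $n=8$ and $\alpha=1/2$, and let $y\to\infty$. Our Theorem 4 forces an error of order at least $\log y$ with probability at least $1/4$, while the displayed radius at $\delta=1/5$ stays bounded.

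**Theorem 3 of [10]** concerns $r>1/2$ and has radius $K\delta^{-1/2}(1-r)(r-\frac12)^{-3/2}n^{-1/2}$. It follows from Theorem 2(b), because $(2r-1)^{-1/2}-1\le(1-r)(2r-1)^{-3/2}$.

**Theorem 4 of [10]** relaxes Condition 2 to $M_P(\lambda)\le(1-\lambda)^{-m}$, for an integer $m$ with $2\alpha<m<y$. The exponent $1+1/p$ in the third expression of (8) becomes $1+m/p$. For $\log n>1/r$, the same integration gives

$$\|\widehat I_n-I(P)\|_p\le8(2\log n)^mn^{-r}.$$

This implies the bound there, whose logarithmic factor is at least $(2\log n)^{m+1}$. The lower bounds pass to the larger class by inclusion.

### C.2 Lower bounds

**Theorem 5 of [10].** Put $c=1/(2(1-2\delta)^2)$ and $L=\log(cn)$. The hypotheses of that theorem include

$$L\ge\frac{2y(y+1)}{\alpha^2(y-1)}\ge\max\Big\{6,\ 2y,\ \frac2{\alpha r}\Big\},\qquad L\ge\frac2{1-\alpha}.$$

Its radius is at most

$$\frac{y-1}{4(y+1)(L-1)}\,(cn)^{-r}\le\frac{(cn)^{-r}}{4L}.$$

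Our Theorem 3 applies with $N=2cn$. It gives a radius of at least $\frac{\alpha r}8\,2^{1-2r}(cn)^{-r}\ge(cn)^{-r}/(4L)$.

**Theorem 6 of [10]** has radius $(y-1)(1-2\delta)/(4\sqrt n)$ with $1<y<2$, and its sample size condition implies ours. It follows from our Theorem 4, since $\frac25\log y\ge\frac25(y-1)\log2>\frac14(y-1)$.

### C.3 The unrestricted estimator

**Proposition 1.** *For every $\eta>0$,*

$$\sup_{P\in\mathcal P}\mathbb P\big(|\widetilde I_n-\widehat I_n|>\eta\rho_n\big)\to0.$$

*Proof.* Let $\phi_n(\lambda)=e^{-\lambda y}M_n(\lambda)$ and $\phi=\mathbb E\phi_n$. The function $\phi_n$ is convex, and

$$\widetilde I_n=-\log\inf_{\mathbb R}\phi_n,\qquad\widehat I_n=-\log\min_{[0,\bar\lambda]}\phi_n.$$

Set $D=|\phi_n'(\bar\lambda)-\phi'(\bar\lambda)|$ and $\kappa=e^{-y}(y-1)^2/4$. Apply (7) to $X=(R-y)e^{\bar\lambda(R-y)}$, with $p$ as in Theorem 2. Since $|X|\le y+Re^{\bar\lambda R}$, inequality (8) gives $\mathbb ED=O(\rho_n\log n)$ uniformly over $\mathcal P$.

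Condition 2 also bounds the variance of $R$ uniformly. Hence, with probability tending to one uniformly, $D\le\kappa r$ and the sample mean satisfies $\bar R_n\le(1+y)/2$.

On this event $\phi_n'(0)<0$, and (4) gives $\phi_n'(\bar\lambda)\ge-D$. On $[0,1]$ we have

$$\phi_n\ge e^{-y},\qquad\phi_n''\ge e^{-y}(\bar R_n-y)^2\ge\kappa.$$

So $\phi_n$ attains its global minimum in $[0,\bar\lambda+D/\kappa]\subseteq[0,1]$. If the minimizer exceeds $\bar\lambda$, the tangent line at $\bar\lambda$ shows that the minimum is at least $\phi_n(\bar\lambda)-D^2/\kappa$. In either case,

$$0\le\widetilde I_n-\widehat I_n\le e^yD^2/\kappa.$$

Since $\mathbb ED=o(\sqrt{\rho_n})$ uniformly, Markov's inequality finishes the proof. ∎
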